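\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\sloppy

\title{Tight SETH Bounds for the \textsc{RegularGcc} Matrix Constraint
with Mixing Window Rules and Cloned Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For a fixed set of values and a fixed row automaton with $Q$ states, the
\textsc{RegularGcc} constraint on $R$ rows can be propagated in time $Q^R$ times
a polynomial. We ask how far the base $Q$ can be lowered. Assuming the Strong
Exponential Time Hypothesis (SETH), for every $Q\ge 2$ there is an automaton on
four values for which it cannot be lowered at all. For other automata it can be
lowered a great deal. We associate an integer $\rho\le Q$ with every automaton and
give an algorithm with base $\rho+\varepsilon$ for every $\varepsilon>0$. Under
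SETH this is optimal for every mixing sliding window rule that is not an
interleaving of independent rules, provided each value has sufficiently many
clones that the rule cannot tell apart. Interleavings reduce to this case, so
under the same assumptions the optimal base of every mixing window rule is an
integer. We also compute it for some common rules. For example, if each of at
least three shifts may be worked at most $u\ge2$ times in a row, the optimal base
under SETH is $u+1$, whatever the number of shifts.
\end{abstract}

\section{Introduction}

A roster is naturally modelled by a matrix of decision variables, with a row for
each employee and a column for each day. The \textsc{RegularGcc} constraint
\cite{BCFP,HNW} asks that a finite automaton accepts every row, and that the
number of occurrences of each value in each column lies within given bounds. De
Haan, Narodytska and Walsh \cite{HNW} proved that its propagation is NP-hard for
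very small automata, and W[2]-hard in the number $R$ of rows if the automaton is
part of the input. Building on \cite{KNQW}, they also proved that it is fixed
parameter tractable in $R\log Q$, where $Q$ is the number of states
\cite[Theorem~6]{HNW}. That algorithm runs all the row automata in parallel. For a
fixed set of values it takes time $Q^R$ times a polynomial. The recent propagator
of Beldiceanu \cite{Bel} is also based on this product automaton.

Is $Q$ the right base? Work on the complexity of rostering has concentrated on
separating polynomial from NP-hard cases \cite{HHZ,NP}. Tight conditional bounds
are known for intersecting a fixed number of large automata \cite{Lam}, but here
we have many copies of one small automaton, which interact only through counts. We
know of no earlier result that determines the base for an NP-hard case of
\textsc{RegularGcc}.

We show that the relevant quantity is the number $\rho$ of arbitrarily long runs
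of the automaton that column counts alone can keep apart. We first prove lower
bounds under SETH. They cover \textsc{Sequence} rules with four values,
\textsc{Stretch} rules with a common upper bound and three values, and every
mixing window rule whose values have enough clones. We then give an unconditional
algorithm with base $\rho+\varepsilon$ for every fixed automaton and fixed set of
values. Together, these results determine the base of every mixing window rule
with enough clones (Corollary~\ref{cor:main}). Finally, we evaluate $\rho$ for
some common rules. The product automaton turns out to be optimal for ``at most $u$
in any $q$ days'', while for limits on consecutive shifts its base is too large by
an unbounded factor.

\section{Intractable cases}\label{sec:lower}

Throughout, the row constraint and the set $V$ of values are fixed. An instance
consists of an $R\times C$ matrix of cells, a domain for each cell, and an
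interval of permitted counts for each column and value. The \emph{base} of the
constraint is the infimum of all $\beta\ge1$ such that satisfiability can be
decided in time $\beta^R(RC)^{O(1)}$. Enforcing domain consistency (DC) has the
same base, since it decides satisfiability and reduces to $RC|V|$ satisfiability
tests. Automata may have missing transitions, so we do not count a rejecting sink
as a state. We write $[n]$ for $\{1,\dots,n\}$.

SETH \cite{IP} states that for every $\gamma>0$ there is a $\kappa$ such that
$\kappa$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$. Our
reductions begin by grouping variables, a standard technique from \cite{LMS}. An
assignment of elements of $[D]$ to a set of variables is \emph{balanced} if it
uses all elements equally often.

\begin{lemma}\label{lem:group}
Let $D\ge2$ be an integer and $1\le\beta<D$. There are $m$ and $\gamma>0$ such
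that, for every fixed $\kappa$, a $\kappa$-CNF formula on $n$ variables can be
turned in polynomial time into an equisatisfiable set of clauses on $N\le mn$
variables with domain $[D]$, where $\beta^N=O(2^{(1-\gamma)n})$. Each clause is a
disjunction of at most $\kappa m$ literals $X\ne j$. The variables form blocks of
size $m$, and every solution is balanced on every block.
\end{lemma}
\myproof
If $D$ divides $m$, a block has at least $D^m/(m+1)^D$ balanced assignments. So we
can choose $m$, an integer $d\ge1$ and $\gamma>0$ such that there are at least
$2^d$ of them and $\beta^m\le2^{(1-\gamma)d}$. Fix a map from the balanced
assignments onto $\{0,1\}^d$, and let each of $\lceil n/d\rceil$ blocks represent
$d$ Boolean variables. We add one clause to exclude each unbalanced assignment of
each block. A Boolean clause involves at most $\kappa$ blocks, and we add one
clause to exclude each combination of balanced assignments that falsifies it.
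\myqed

Hence the base is at least $D$ under SETH if such clause sets can be expressed, in
polynomial time, with $N+O(1)$ rows. We start with \textsc{Sequence}$(l,u,q)$,
which requires that any $q$ consecutive cells contain between $l$ and $u$ values
from a set $S$.

\begin{theorem}\label{thm:seq}
Let $0\le l<u<q$, and let $S$ and $V\setminus S$ each contain at least two values.
Under SETH, the base of \textsc{SequenceGcc} is at least
$\max\{\binom qu,\binom ql\}$.
\end{theorem}
\myproof
We prove the bound $\binom qu$. The other bound is trivial if $l=0$, and otherwise
follows by exchanging $S$ with its complement. We reduce from
Lemma~\ref{lem:group} with $D=\binom qu$, identifying $[D]$ with the $u$-subsets
of $[q]$. Let $1,1'\in S$ and $0,0'\notin S$.

The columns are divided into periods of length $q$. Each clause has a test period,
which is followed by an idle period. Each variable $X_i$ has a data row whose
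cells have domain $\{0,1\}$. For each literal $X_i\ne A$ of a clause, we add $1'$
to the domains of row $i$ at the positions outside $A$ of that clause's test
period. There are also helper rows $1,\dots,q-1$. In every period, helper $j$ has
domain $\{0',1'\}$ at positions $j$ and $j+1$, is fixed to $1$ at the same $u-1$
other positions, and is fixed to $0'$ elsewhere. Every column must contain $0$
exactly $N(1-u/q)$ times. Every column of a test period must contain $1'$.

We claim that this instance is satisfiable iff the clauses are.

$(\Rightarrow)$ Only data rows can use $0$. In any $q$ consecutive columns they
therefore contain $Nu$ values from $S$, so each contains exactly $u$. Thus
membership in $S$ has period $q$ along row $i$, and defines a $u$-subset $X_i$. A
helper contains $1'$ at most once per period, and there are only $q-1$ helpers. So
in every test period some data row contains $1'$, which makes a literal of the
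clause true.

$(\Leftarrow)$ Put $1$ in row $i$ at the positions in $X_i$ of each period, and $0$
elsewhere. The counts of $0$ are correct because the solution is balanced. For
each clause pick a true literal $X_i\ne A$ and a position $p\in X_i\setminus A$,
and change the $1$ of row $i$ at position $p$ of the test period to $1'$. In this
period, helper $j$ takes $1'$ at position $j$ if $j<p$, and at position $j+1$
otherwise. All other unfixed helper cells take $0'$. Each window of a helper then
contains $u-1$ or $u$ values from $S$.
\myqed

For $l=0$ and $u=q-1$, the rule is enforced by a DFA with $q$ states that counts
consecutive values from $S$. So, under SETH, the base $Q$ of the product automaton
cannot be improved in general, for any $Q\ge2$.

A similar construction applies to \textsc{Stretch} rules.

\begin{theorem}\label{thm:str}
Let $|V|\ge3$ and $u\ge2$, and let the row constraint forbid more than $u$
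consecutive occurrences of any value. Under SETH, the base of \textsc{StretchGcc}
is at least $u+1$.
\end{theorem}
\myproof
We reduce from Lemma~\ref{lem:group} with $D=u+1$, using values $a,b,c$. The $e$th
clause has test columns $t+1,\dots,t+D$, where $t=4De$, and the matrix ends $3D$
columns after the last test column. Data rows have domain $\{a,b\}$. For each
literal $X_i\ne j$ of the clause, we add $c$ to the domains of row $i$ in its test
columns other than $t+j$.

There are helper rows $1,\dots,u$. For each clause, helper $j$ contains the pattern
$b\,c^{u-1}xy\,b$, where the cells $x$ and $y$ lie in columns $t+j$ and $t+j+1$ and
have domain $\{b,c\}$. The gaps around these patterns are fixed to words of the
form $c(bc)^*$ or $cc(bc)^*$. A helper can take $xy=cb$ or $xy=bc$, but not
$xy=cc$. Every column must contain $a$ exactly $Nu/D$ times. Every test column must
contain more $c$'s than it has cells fixed to $c$.

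$(\Rightarrow)$ Only data rows can use $a$. Each has at most $u$ occurrences of $a$
in any $D$ consecutive columns, so by the counts it has exactly $u$. Hence the
columns in which row $i$ avoids $a$ form one residue class $X_i$ modulo $D$. The
helpers supply the extra $c$ in at most $u$ of the $u+1$ test columns of a clause.
So some data row supplies one, and this makes a literal true.

$(\Leftarrow)$ Put $b$ in row $i$ in the columns congruent to $X_i$, and $a$
elsewhere. Balance gives the correct counts of $a$. For each clause, the row of a
true literal replaces its $b$ in the test columns by $c$. The helpers serve the
other $u$ test columns as in Theorem~\ref{thm:seq}.
\myqed

In both proofs, the column counts prevent a row from changing its pattern. We now
make this property precise for any automaton. Let each value be a \emph{clone} of
one \emph{letter} from an alphabet $\Sigma$, and let the row automaton $\A$ read
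letters. The \textsc{Gcc} constraints still count values. This loses no
generality, as we may take $\Sigma=V$. For \textsc{Sequence} there are two
letters, whose clones are the values inside and outside $S$. We allow $\A$ to be
nondeterministic, and assume that it has a cycle.

A \emph{track} of length $T$ is a path of $T$ transitions in $\A$, starting in any
state. The \emph{profile} of a multiset of such tracks consists of the multiset of
first states, the multiset of last states and, for each $t\in[T]$, the multiset of
$t$th letters. Two tracks \emph{meet} if they are in the same state at the same
time.

\begin{definition}
Let $\tau_1,\dots,\tau_n$ be tracks of length $T$ with distinct first states
$x_1,\dots,x_n$ and distinct last states $y_1,\dots,y_n$. A \emph{trade} of order
$\mu\ge1$ is a multiset of tracks that has the same profile as $\mu$ copies of each
$\tau_i$, and contains a track from some $x_i$ to some $y_j$ with $i\ne j$. The
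family is \emph{rigid} if it has no trade. The \emph{rigidity} $\rho(\A)$ is the
largest $n$ for which rigid families of $n$ tracks exist for every length.
\end{definition}

Clearly $1\le\rho(\A)\le Q$. The definition is modelled on nonsingularity of
tropical matrices, and $\rho$ resembles the ultimate rank of \cite{GIMM}. We use no
results from that theory.

\begin{lemma}\label{lem:rigid}
Let $\tau_1,\dots,\tau_n$ be rigid.
\begin{enumerate}
\item[(a)] In a multiset with the profile of $\mu_1$ copies of $\tau_1$, \dots,
$\mu_n$ copies of $\tau_n$, a track that starts in $x_i$ meets no $\tau_j$ with
$j\ne i$.
\item[(b)] The restriction of the family to any time interval is rigid.
\end{enumerate}
\end{lemma}
\myproof
(a) Add at least one copy of each $\tau_j$, so that all multiplicities become
equal. If the track met $\tau_j$, exchanging their suffixes would give a trade.
(b) By (a) no two tracks of the family meet, so their restrictions have distinct
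first states and distinct last states. A trade for the restrictions extends to one
for the whole family, by attaching $\mu$ copies of each removed prefix and suffix.
\myqed

A \emph{window rule} is a set $W\subsetneq\Sigma^k$, with $k\ge2$, in which every
letter occurs. A word is \emph{valid} if all its factors of length $k$ are in $W$.
These are the \textsc{Slide} constraints of fixed arity, and they include the rules
above. The automaton $\A_W$ has one transition for each $w\in W$. It leads from the
first $k-1$ letters of $w$ to the last $k-1$ letters, and is labelled with the last
letter. We write $\rho(W)$ for $\rho(\A_W)$. The \emph{state of a row at time $t$}
is the word of letters in columns $t-k+2,\dots,t$. The rule is \emph{mixing} if,
for some $h$, any two states are joined by paths of every length at least $h$.
Equivalently, $\A_W$ is strongly connected and aperiodic.

Let $W$ be mixing. A \emph{partial word} assigns letters to finitely many positions
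in $\mathbb Z$. It is \emph{feasible} if it extends to a valid word on $\mathbb Z$.
Every valid word of length at least $k$ is feasible. So is every union of feasible
partial words that lie in intervals at distance at least $h$ from each other. A
\emph{nogood} is a minimal infeasible partial word. Nogoods exist, and each has at
least two positions. The \emph{spacing} $g$ of $W$ is the greatest common divisor
of all distances between two positions of a common nogood. Let $W^\flat$ be the set
of words in $\Sigma^k$ that are feasible when placed on positions $g,2g,\dots,kg$.
If $g=1$ then $W^\flat=W$. A rule with $g>1$, such as ``no two $1$'s at distance
two'', interleaves $g$ independent copies of $W^\flat$.

\begin{lemma}\label{lem:spacing}
If $W$ is mixing, then $W^\flat$ is mixing, has spacing $1$, and has the same base
as $W$.
\end{lemma}
\myproof
A word on $\mathbb Z$, or of length at least $gk$, is valid for $W$ iff its
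subsequences on the $g$ residue classes are valid for $W^\flat$. Necessity is
clear. For sufficiency, a factor of length $k$ outside $W$ contains a nogood, and
this lies within $k$ consecutive positions of one residue class.

It follows that a partial word is feasible for $W^\flat$ iff it is feasible for $W$
after multiplying its positions by $g$. This gives the first two claims. An
instance for $W$ with $C\ge gk$ splits into $g$ instances for $W^\flat$. An
instance for $W^\flat$ with $C\ge k$ becomes one for $W$ by inserting $g-1$
unconstrained columns after each column. Instances with a bounded number of columns
are solved in polynomial time, by going through the rows and storing all attainable
vectors of counts.
\myqed

Next we show that clones let us impose arbitrary local conditions. A \emph{test} at
column $t$ consists of at most $5k$ cells in columns $t-k+2,\dots,t$, and a set of
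forbidden assignments of letters to them. The domain of each of these cells must
contain exactly one clone of each letter.

\begin{lemma}\label{lem:test}
Let $W$ be mixing with spacing $1$. There is a constant $L\ge h+k$ with the
following property. Take an instance with tests whose columns are at distance at
least $L$ from each other and from both ends of the matrix. By adding at most $L$
rows and at most $L$ new clones of each letter, we can construct in polynomial time
an instance that is satisfiable iff the given one has a solution passing all tests.
\end{lemma}
\myproof
One new clone of each letter is \emph{idle}, and its count is never constrained.
Unless stated otherwise, the cells of new rows have the idle values as their
domain. A \emph{fresh} value is a new clone used for nothing else within the same
test. Its count is unconstrained unless we say otherwise. We use three gadgets.

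\emph{Wires.} Take a nogood $\nu$ and two of its positions, called the tail and the
head, with letters $x$ and $y$. By minimality, $\nu$ becomes feasible if we change
the tail to a suitable letter $x'$. It also becomes feasible if we instead change
the head to a suitable $y'$. A wire is a shifted copy of $\nu$ in a new row. Its
other positions are fixed to the idle clones of their letters. The tail has
\emph{off letter} $x'$ and \emph{on letter} $x$. The head has off letter $y$ and on
letter $y'$. If the tail is on, the head must be on. It is feasible for both ends
to be off, and for both to be on. Since the spacing is $1$, we can fix finitely
many nogoods such that every integer is a nonempty sum of displacements from tail
to head.

\emph{Levers.} A lever from $v_0$ to $v_n$ consists of cells $z_1,\dots,z_n$ of new
rows in one column, where $n$ is odd and $z_i$ has domain $\{v_{i-1},v_i\}$. The
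values $v_1,\dots,v_{n-1}$ are fresh and must each occur exactly once in the
column. So either every $z_i$ takes $v_{i-1}$ and the lever is \emph{off}, or every
$z_i$ takes $v_i$ and it is \emph{on}. It contributes $v_0$ to the column in the
first case and $v_n$ in the second. We attach wire ends to a lever by using them as
the cells $z_2,z_4,\dots,z_{n-1}$. For such a cell $z_i$, we choose $v_{i-1}$ as a
clone of its off letter and $v_i$ as a clone of its on letter. Each odd cell has a
row of its own. An attached end is then on iff the lever is on.

\emph{Sensors.} For each tested cell $z$ and each value $v$ in its domain, replace
$v$ in that domain by a fresh clone $v^*$ of the same letter. Require $v^*$ to
occur exactly once in the column of $z$, and add a lever from $v^*$ to $v$ in this
column. This lever is on iff $z$ takes $v^*$, and then it contributes the $v$ that
$z$ would have contributed. So the counts of the original values are unaffected.

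Now take a forbidden assignment $\alpha$ to the $p$ cells of a test at column $t$.
Let $\omega$ be a fresh value that may occur at most $p-1$ times in column $t$. For
each tested cell $z$ we build a chain of levers, in which each lever holds the tail
of a wire whose head is attached to the next lever. The chain starts at the sensor
of $z$ for the letter $\alpha(z)$. It ends in column $t$, with a lever from a fresh
value to $\omega$. The levers in between lead from one fresh value to another.

If the cells take the letters $\alpha$, then all $p$ chains are on and $\omega$
occurs $p$ times, which is impossible. Conversely, take a solution that passes all
tests, and put every lever in the same position as the sensor of its chain. Then
all counts are respected, and the two ends of every wire agree.

The gadgets of one test use a bounded number of rows and fresh values, and lie
within a bounded distance of its column. We reuse the same rows and values for all
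tests. If $L$ is large enough, different tests use disjoint columns, and the
feasible partial words in any new row are at distance at least $h$. The new rows
can then be completed with idle values.
\myqed

\begin{theorem}\label{thm:lower}
For every mixing window rule $W$ there is a constant $c_W$ such that, if every
letter has at least $c_W$ clones, then under SETH the base is at least
$\rho(W^\flat)$.
\end{theorem}
\myproof
By Lemma~\ref{lem:spacing} we may assume that the spacing is $1$. Let
$\rho=\rho(W)$, which we may assume to be at least $2$, and let $c_W=L+3$. Suppose
there is an algorithm with running time $\beta^R(RC)^{O(1)}$, where
$1\le\beta<\rho$. We take a $\kappa$-CNF formula on $n$ variables, with $n$ large,
and apply Lemma~\ref{lem:group} with $D=\rho$.

The idea is that a row stores $j\in[\rho]$ by following the $j$th track of a rigid
family. However, we know no fast way to find long rigid families. We therefore use
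a family of length only $O(n)$, and repeatedly copy the data to a new generation of
rows. We describe this first as a program.

\emph{The program.} A program is a list of instructions on registers that hold
elements of $[\rho]$. The instruction $\mathit{open}(X,j)$ introduces a new
register $X$ holding $j$. The instruction $\mathit{close}(X,j)$ removes $X$, and
fails unless $X$ holds $j$. The instruction $\mathit{swap}(X,Y)$
nondeterministically either exchanges the contents of $X$ and $Y$ or does nothing.
It may have a guard $Z\in J$, for a third register $Z$ and a set
$J\subseteq[\rho]$, and then the exchange is allowed only if the guard holds.

To \emph{check} a clause, we open $U$ with $1$ and $U'$ with $2$, perform for each
literal a swap of $U$ and $U'$ guarded by that literal, and close $U$ with $2$ and
$U'$ with $1$. This can succeed iff some literal is true. To \emph{shuffle} a block
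of $m$ registers, we perform an unguarded swap on each pair in lexicographic order.
This can realise any permutation. To \emph{create} a block, we open it with a fixed
balanced assignment and shuffle it. To \emph{destroy} it, we shuffle it and close
it with the same fixed assignment.

Split the clauses into batches $1,\dots,E$, each of which can be checked with at
most $n$ instructions. Generation $e$ has its own copy of the $N$ variables. The
program first creates all blocks of generation $1$. In round $e=1,\dots,E$ it
checks batch $e$ on generation $e$, and then treats the blocks one at a time as
follows. If $e<E$, it creates the copy of the block in generation $e+1$, and checks
$X\ne j\vee X'=j$ for every $j$ and every variable $X$ of the block with copy $X'$.
It then destroys the block in generation $e$. The registers $U,U'$ used in round
$e$ belong to generation $e$.

The program has a successful execution iff the clauses are satisfiable. It also has
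the following properties.
\begin{itemize}
\item At most $N+m+2$ registers are open at any time, and swapped registers belong
to the same generation.
\item Each generation spans at most $c_1n$ instructions, where $c_1$ does not
depend on $\kappa$. The spans of different generations of equal parity are
disjoint.
\item Within a generation, each $j$ is used by equally many opens and closes, and
at no point by more closes than opens.
\end{itemize}

\emph{The matrix.} We place the instructions at columns $L$ apart, with a margin of
$L$ columns at each end. Suppose we have a rigid family of $\rho$ tracks of length
at least $c_1nL$. Let generation $e$ span the columns from $t_e^-$ to $t_e^+$. By
Lemma~\ref{lem:rigid}(b), restricting and shifting gives a rigid family
$\tau^e_1,\dots,\tau^e_\rho$ that runs from time $t_e^-$ to time $t_e^+$.

There are $N+m+4$ rows. Each open register resides in one row, according to a
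schedule fixed in advance. An open puts its register in a vacant row, and a close
vacates the row. A swap moves both of its registers to rows that were vacant before
that instruction. We use three clones $a_0,a_1,a_2$ of each letter $a$. If a
register of generation $e$ resides in a row from the instruction at column $t$ to
the one at column $t'$, then cells $t+1,\dots,t'$ of that row have domain
$\{a_{e\bmod2}\mid a\in\Sigma\}$. All other cells have domain
$\{a_2\mid a\in\Sigma\}$.

Let $n^e_j(t)$ be the number of opens minus the number of closes of generation $e$
that use $j$ and lie before column $t$. For $t^-_e<t\le t^+_e$, the value
$a_{e\bmod2}$ must occur exactly $\sum_jn^e_j(t)$ times in column $t$, where the
sum is over those $j$ for which $\tau^e_j$ has letter $a$ in column $t$. No other
count is constrained.

An instruction of generation $e$ at column $t$ gives the following test on the
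states of at most five rows at time $t$. For $\mathit{open}(X,j)$ and
$\mathit{close}(X,j)$, the row of $X$ must be in the state of $\tau^e_j$. For
$\mathit{swap}(X,Y)$, the new rows of $X$ and $Y$ must be in the states of their
old rows, either in the same order or in exchanged order. If there is a guard
$Z\in J$ with $Z$ in generation $e'$, the second alternative also requires the row
of $Z$ to be in the state of some $\tau^{e'}_j$ with $j\in J$.

We claim that some solution passes all tests iff the program can succeed.

$(\Rightarrow)$ For each swap, choose an alternative of its test that holds, and
execute the swap accordingly. Each residence of a register in a row gives a track.
At a swap we join the two tracks that end to the two that begin, as the chosen
alternative prescribes. In generation $e$ we thus get one track from each open to
some close, and this track follows the content introduced by that open. If the open
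uses $j$ and the close uses $j'$, we extend the track back to time $t^-_e$ along
$\tau^e_j$, and forward to time $t^+_e$ along $\tau^e_{j'}$.

Let $\mu_j$ be the number of opens of generation $e$ that use $j$. Exactly $\mu_j$
of the extended tracks start in the first state of $\tau^e_j$, and exactly $\mu_j$
end in its last state. In column $t$, the extensions follow $\tau^e_j$ exactly
$\mu_j-n^e_j(t)$ times. By the prescribed counts, the extended tracks therefore
have the profile of $\mu_j$ copies of each $\tau^e_j$. By Lemma~\ref{lem:rigid}(a),
a track with content $j$ meets no $\tau^e_{j'}$ with $j'\ne j$. So whenever a test
finds the row of a register in the state of $\tau^e_{j'}$, that register holds
$j'$. Hence every close succeeds, and every exchange is allowed by its guard.

$(\Leftarrow)$ Take a successful execution. If a register of generation $e$ holds
$j$ during a residence from $t$ to $t'$, we give its row the states of $\tau^e_j$
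at times $t,\dots,t'$. This prescribes a feasible word in columns
$t-k+2,\dots,t'$. The words prescribed in one row are at distance at least
$L-k\ge h$, so the row can be completed. Exactly $n^e_j(t)$ registers of generation
$e$ hold $j$ in column $t$. So the counts are correct, and the tests are passed by
construction.

\emph{The running time.} Lemma~\ref{lem:test} removes the tests, leaving $N+O(1)$
rows and polynomially many columns. Given the rigid family, we can thus decide the
formula in time $2^{(1-\gamma)n}n^{O(1)}$.

Rigidity of a given family can be tested by linear programming. Unfold $\A_W$ into
layers, and send one unit of commodity $i$ from each $x_i$. Require the total flow
on each letter in each layer, and the total flow into each $y_j$, to be as in the
family. Rational solutions, when scaled and decomposed into paths, correspond to
the multisets with the profile of $\mu$ copies of the family. So a trade exists iff
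some solution sends a positive amount of a commodity $i$ to a $y_j$ with $j\ne i$.
Exhaustive search therefore finds the required family in time $O(2^{c_2n})$, where
$c_2\ge1$ does not depend on $\kappa$.

Finally, take a $\kappa$-CNF formula on $n_0$ variables, and let
$n=\lfloor n_0/(2c_2)\rfloor$. We find the family once, in time $O(2^{n_0/2})$. We
then try all assignments to $n_0-n$ of the variables, and decide each remaining
formula as above. This takes time $2^{n_0-\gamma n}n_0^{O(1)}$. Neither $\gamma$
nor $c_2$ depends on $\kappa$, so SETH fails.
\myqed

\section{A faster fixed parameter algorithm}\label{sec:upper}

We now show that rigid families are the only obstacle. If the rows follow more than
$\rho$ patterns, some of them can exchange their futures without changing any
count. Over a long interval, most of the information in the product state is
therefore irrelevant. This is similar in spirit to the result of Izhakian and
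Merlet \cite{IM} that high powers of a tropical matrix have small factor rank.

Let $\A$ be any automaton and $\rho=\rho(\A)$. A permutation $\sigma$ is
\emph{available} for a tuple $(\pi_1,\dots,\pi_n)$ of tracks of equal length if
there are tracks $\pi'_1,\dots,\pi'_n$ with the same profile such that each
$\pi'_i$ leads from the first state of $\pi_i$ to the last state of
$\pi_{\sigma(i)}$.

\begin{lemma}\label{lem:exchange}
There is a constant $s$ such that for every $m$ there is an $H$ with the following
property. For any $n\le m$ tracks of equal length at least $H$, the set $[n]$ has a
partition into at most $\rho$ parts and at most $s$ further singletons, such that
every permutation that maps each part and singleton to itself is available.
\end{lemma}
\myproof
Choose a length $T$ for which there is no rigid family of $\rho+1$ tracks, and let
$M$ be the number of tracks of length $T$. There is a $\mu_0\ge1$ such that any
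$\rho+1$ of these tracks with distinct first states and distinct last states have a
trade of order at most $\mu_0$. Let $s=M\mu_0$ and $H=T\cdot M^m\cdot m!$.

Cut the given tracks into segments of length $T$ and a remainder. Some tuple
$(\tau_1,\dots,\tau_n)$ occurs in at least $m!$ segments. Let $\Gamma$ be the group
generated by the permutations available for this tuple. Each element of $\Gamma$ is
a product of at most $m!$ of these generators. Permutations available for
consecutive segments compose, and the identity is always available. So all of
$\Gamma$ is available for the given tracks.

Write $i\sim j$ if $i=j$ or the transposition $(i\,j)$ is in $\Gamma$. This is an
equivalence relation. The group $\Gamma$ permutes its classes, and contains every
permutation that maps each class to itself. If $\tau_i$ and $\tau_j$ have the same
first state or the same last state, then $(i\,j)$ is available, so $i\sim j$.

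Call $i$ \emph{frequent} if $\tau_i$ occurs more than $\mu_0$ times in the tuple.
At most $s$ indices are not frequent. Suppose that $\rho+1$ classes contain
frequent indices, and take the track of one such index from each. These tracks have
distinct first states and distinct last states, so they have a trade of some order
$\mu\le\mu_0$. Replace $\mu$ copies of each by the tracks of the trade. Matching
first states and last states gives an available permutation $\sigma$ that moves
only the replaced indices, and sends one of them to a different class. But each of
the $\rho+1$ classes contains a copy that was not replaced. So $\sigma$ fixes a
point of each of these classes, and maps each of them to itself. This is a
contradiction.

We take as parts the classes with a frequent index, and make the remaining indices
singletons.
\myqed

\begin{theorem}\label{thm:upper}
For every fixed automaton $\A$, fixed set of values and $\varepsilon>0$,
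satisfiability of \textsc{RegularGcc} can be decided in time
$O((\rho(\A)+\varepsilon)^R\,C)$.
\end{theorem}
\myproof
A \emph{bag} on a set of rows consists of a partition into at most $\rho$ parts and
at most $s$ further singletons, with a multiset of states of the corresponding size
for each. Its \emph{members} are the assignments of states to the rows that induce
these multisets. There are at most $\rho^m(m+1)^{s+\rho Q}Q^s$ bags on $m$ rows. We
fix $m$ so that this is at most $(\rho+\varepsilon/2)^m$, and take $H$ from
Lemma~\ref{lem:exchange}.

If $C<H$, the problem is polynomial, as in the proof of Lemma~\ref{lem:spacing}.
Otherwise, cut the columns into \emph{slabs} of between $H$ and $2H$ columns. The
\emph{type} of a row in a slab is its sequence of domains there. The number of
types is bounded by a constant. In each slab, we list the rows of each type in
increasing order and cut the list into \emph{blocks} of $m$ rows, of which the last
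may be shorter. A \emph{configuration} for the slab gives a bag for each block. Its
members are the assignments of states to all rows that restrict to a member of each
bag. We add an empty slab $0$, in which all rows have the same type.

An assignment of states is \emph{reachable} after slab $j$ if slabs $1,\dots,j$ can
be filled, respecting domains and counts, so that each row has a run from the
initial state to its assigned state. We compute a set $\mathcal C_j$ of
configurations whose members are exactly the reachable assignments. The set
$\mathcal C_0$ has one configuration, in which every row is in the initial state.

Let $B$ be a block of slab $j+1$. A \emph{load} gives a count for each value and
each column of this slab. A \emph{move} with load $\ell$ leads from an assignment
$x$ on $B$ to a bag on $B$ if, for every member $y$ of the bag, the rows of $B$ can
be filled in this slab so that they respect their domains, have runs from $x$ to
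$y$, and have counts $\ell$. The moves form a table of constant size. We put a
configuration in $\mathcal C_{j+1}$ if it is obtained from a member of a
configuration in $\mathcal C_j$ by making one move in each block, such that the sum
of the loads satisfies the \textsc{Gcc} constraints of the slab.

By induction, every member of such a configuration is reachable. Conversely, let
$y$ be reachable after slab $j+1$, by runs that pass through $x$ after slab $j$.
Apply Lemma~\ref{lem:exchange} to the tracks of each block $B$ within the slab.
Take the bag given by the resulting partition and by the multisets that $y$
induces. Every member of this bag arises from $y$ by an available permutation. The
corresponding new tracks have the same multiset of letters in each column as the
old ones, so we can give them the same multiset of values. All rows of $B$ have the
same domains in this slab, so the domains are respected. Hence there is a move from
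$x$ to this bag with the original load. So $y$ is a member of a configuration in
$\mathcal C_{j+1}$.

It remains to compute $\mathcal C_{j+1}$ without listing the members of whole
configurations. Call the blocks of slab $j$ \emph{old} and those of slab $j+1$
\emph{new}. We start with the configurations in $\mathcal C_j$, each with total
load zero, and sweep over the rows $r=1,\dots,R$, keeping the set of all records
that can result. If $r$ is the first row of an old block, we replace its bag by any
one of its members. Then, if $r$ is the last row of a new block, we make any move
from the states of its rows, replace these states by the resulting bag, and add the
load to the total. At the end we keep the configurations that occur with a
permitted total.

After row $r$, a record stores an individual state only for rows in a block that
has rows both in $[r]$ and outside it. In each of the two slabs there is at most
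one such block per type. So only $O(1)$ individual states are stored. The bags of a
record lie on disjoint sets of rows, and only $O(1)$ of them belong to short
blocks. Hence there are $O((\rho+\varepsilon/2)^R(R+1)^{2H|V|})$ records, each with
$O(1)$ successors. One slab therefore takes time $O((\rho+\varepsilon)^R)$. The
instance is satisfiable iff some configuration computed for the last slab contains
only accepting states.
\myqed

For a window rule, the row automaton is $\A_W$ together with some states that read
the first $k-1$ letters. Every track leaves these states within $k-1$ steps, so by
Lemma~\ref{lem:rigid}(b) they do not increase the rigidity. Thus the base is at
most $\rho(W)$. With Lemma~\ref{lem:spacing} and Theorem~\ref{thm:lower}, this
gives our main result.

\begin{corollary}\label{cor:main}
Assume SETH. If $W$ is a mixing window rule and every letter has at least $c_W$
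clones, then the base of enforcing DC on \textsc{RegularGcc} is exactly the integer
$\rho(W^\flat)$.
\end{corollary}

Note that mixing cannot be dropped. For \textsc{Sequence}$(1,1,q)$, the automaton
$\A_W$ is a cycle on $q$ states, so the rigidity is $q$, and the nogood $11$ gives
spacing $1$. Each row picks a residue modulo $q$, and the columns with a given
residue constrain only the set of rows that pick it. Fast subset convolution
\cite{BHKK} therefore gives base at most $2$ for every $q$.

\section{Some common row constraints}\label{sec:common}

To bound the rigidity from above, it often suffices to cut a rigid family in the
middle. This yields a triangular pattern, like the half-induced matchings used for
bounded treewidth problems in \cite{MSS}.

\begin{lemma}\label{lem:order}
Let $W$ be a window rule and $n=\rho(W)$. There are words $p_1,\dots,p_n$ and
$f_1,\dots,f_n$ in $W$ such that every $p_if_i$ is valid, and $p_if_j$ is invalid
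whenever $i<j$.
\end{lemma}
\myproof
Take a rigid family of length $2k$, and let $p_i$ and $f_i$ be the two halves of
the word read by $\tau_i$. Draw an arc from $i$ to $j\ne i$ if $p_if_j$ is valid.
Permuting the second halves along a directed cycle would give a trade of order $1$.
So there is no cycle, and we can renumber so that all arcs lead to smaller indices.
\myqed

We first complete Theorems~\ref{thm:seq} and~\ref{thm:str}. This needs no further
clones.

\begin{theorem}
Assume SETH. In the setting of Theorem~\ref{thm:seq}, the base is $\binom qu$ if
$l=0$. If $l>0$, it lies between $\max\{\binom qu,\binom ql\}$ and
$\binom qu+\binom ql$.
\end{theorem}
\myproof
Write $1$ for the letter of the values in $S$, and $0$ for the other letter. The
valid continuations of $p_i$ are determined by its shortest suffix with at least
$q-u$ zeros and at least $l$ ones. By Lemma~\ref{lem:order}, these suffixes are
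distinct. If such a suffix starts with $0$, it has exactly $q-u$ zeros and is
determined by their positions. This leaves at most $\binom qu$ possibilities.
Similarly, at most $\binom ql$ suffixes start with $1$, and none does if $l=0$. Now
apply Theorems~\ref{thm:seq} and~\ref{thm:upper}.
\myqed

\begin{theorem}
Assume SETH. In the setting of Theorem~\ref{thm:str}, the base is $u+1$.
\end{theorem}
\myproof
By Theorems~\ref{thm:str} and~\ref{thm:upper}, it suffices to show that $n\le u+1$
in Lemma~\ref{lem:order}. Let $x_i$ be the length of the last stretch of $p_i$, and
$y_j$ that of the first stretch of $f_j$. For $i<j$, these two stretches have the
same letter and $x_i+y_j>u$. So $p_1,\dots,p_{n-1}$ end, and $f_2,\dots,f_n$ begin,
with one common letter. For $1<j<n$ we get $x_j+y_j\le u<x_{j-1}+y_j$. Hence
$u\ge x_1>\dots>x_{n-1}\ge1$.
\myqed

The minimal DFA for this rule has $|V|u+1$ states. With five shifts and $u=3$, the
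base thus drops from $16$ to $4$. Jansen and Nederlof \cite{JN} found, by linear
algebra, a comparable independence from the number of colours for graph colouring
parameterized by cutwidth.

Rosters also bound the lengths of blocks of working days and of days off, from
above and from below \cite{NP}. This is a \textsc{Stretch} rule on two letters,
whose clones are the kinds of work and the kinds of leave. We require every stretch
of the letter $a\in\{0,1\}$ to have length between $l_a\ge1$ and $u_a<\infty$. The
first and last stretch of a row are exempt from the lower bound.

\begin{theorem}
Assume SETH, and let $l_a<u_a$ for at least one letter $a$. If both letters have
sufficiently many clones, the base is $\max\{u_0+l_1,\;l_0+u_1\}$.
\end{theorem}
\myproof
By symmetry, let the maximum be $k=u_0+l_1$. Writing $b$ for the letter other than
$a$, the rule forbids the factors $a^{u_a+1}$ and $ba^jb$ with $1\le j<l_a$. Since
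$k>u_0,u_1$, it is a window rule with window length $k$. It is mixing: we can
complete the end stretches of two valid words, and join them by pairs of stretches
of total length $l_0+l_1$ or $l_0+l_1+1$.

Suppose the spacing is at least $2$. For some $a$, the partial word with $a$ at
positions $1$ and $3$ is feasible, since otherwise all valid words have period $4$.
Then $aba$ contains no nogood, so $l_b=1$. But then $a^{u_a+1}$ is a nogood, which
is a contradiction. So the spacing is $1$, and by Corollary~\ref{cor:main} it
remains to show that the rigidity is $k$.

A valid word of length $k$ has at most $u_0$ zeros, because two stretches of zeros
are separated by at least $l_1$ ones. Take the $k$ shifts of the periodic word with
period $0^{u_0}1^{l_1}$. All their windows have exactly $u_0$ zeros, so each shift
is determined by any one of its states, and their tracks never meet. Consider a
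multiset with the profile of $\mu$ copies of each, and write each of its tracks as
its first state followed by its letters. In every window the average number of
zeros is $u_0$, so every track has exactly $u_0$ zeros there. Each track is
therefore determined by its first state, and the family is rigid.

For the upper bound we use Lemma~\ref{lem:order}. Whether $p_if_j$ is valid depends
on $f_j$ only through the letter and the length of its first stretch. There are
$u_0+u_1$ such pairs, and $f_1,\dots,f_n$ have distinct ones. Let $p_1$ end with a
stretch of $a$ of length $x$. If $x<l_a$, it can be followed by $(a,y)$ for all
$l_a-x\le y\le u_a-x$. Otherwise it can be followed by $(b,y)$ for all
$l_b\le y\le u_b$. So at least $\min_a(u_a-l_a)+1$ pairs are not used by
$f_2,\dots,f_n$. Hence $n\le u_0+u_1-\min_a(u_a-l_a)=k$.
\myqed

\section{Conclusions}

Under SETH, the product automaton has the optimal base for \textsc{RegularGcc} in
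the worst case, for every number $Q\ge2$ of states. For any particular automaton,
the base can be lowered to within $\varepsilon$ of its rigidity. For mixing window
rules with enough clones, once interleaved copies are separated, SETH rules out any
further improvement. The constants in Theorem~\ref{thm:upper} are very large, so it
locates the limit and does not itself give a practical propagator. We have not
determined the base of general window rules with few clones, the base of general
automata, or the exact rigidity of two-sided \textsc{Sequence} rules. We also do
not know whether the rigidity can be computed from the automaton.

\end{document}
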